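# Counterexample-Guided Repair of Deep Networks: Logarithmically Many Steps for Smooth Activations and Exact Termination for ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterexample-guided repair makes a neural network safe by alternating verification with constrained retraining. Boetius, Leue and Sutter proved that it terminates for linear models and single neurons. We give termination guarantees for networks of any depth and width, with all parameters repaired jointly. For smooth activations and a randomly perturbed objective, the standard algorithm with satisfaction constant $\varepsilon$ terminates after $O(\log(1/\varepsilon))$ expected steps, given a constraint qualification and bounded iterates. The classical bound for $p$ parameters is $O(\varepsilon^{-p})$. Our rate is optimal, requires no convexity, and permits local minimisers and approximate verifiers. For ReLU networks, the sharp rate is instead $\varepsilon^{-(p-1)/2}$. Finally, we let counterexamples move with the parameters. This variant terminates with an exact minimiser for every ReLU network, polyhedral input set, objective and verifier.

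## 1 Introduction

Neural networks are candidates for controlling aircraft, vehicles and medical devices. In such applications, a network has to meet its specification on infinitely many inputs. When a verifier finds a violation, a natural remedy is to retrain the network under the constraint that this input is handled correctly, and then to verify again. The resulting loop is called *counterexample-guided repair*.

Boetius et al. (2023) analysed this loop as a robust optimisation algorithm. Their main result, Theorem 4.3, guarantees termination at a minimiser when the constraint is linear in the input and the input set is a polytope. Their Theorem 4.4 treats element-wise monotone constraints on boxes. Both proofs confine the counterexamples to the vertices of the input set, and neither extends to general networks with non-linear hidden layers. The authors ask for conditions that come closer to real networks, and for useful classes of verifiers between optimal and early-exit ones.

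We address both questions. Our contributions are:

1. We prove that repairing smooth networks takes $O(\log(1/\varepsilon))$ expected steps under a random linear perturbation of the objective (Theorem 4.2). The verifier only has to find a fixed fraction of the largest violation.
2. We show that this rate is optimal, and we determine the corresponding rate for ReLU networks (Proposition 4.3 and Theorem 4.5).
3. We extend exact termination from linear models to all ReLU networks, using counterexamples that move with the parameters (Theorem 4.6). Theorem 4.3 of Boetius et al. is the case of zero ReLUs.

## 2 Related Work

**Neural Network Repair.** Goldberger et al. (2020) and Bauer-Marquart et al. (2022) repair networks from counterexamples. Sotoudeh and Thakur (2021) reduce single-layer repair of decoupled networks to the vertices of the linear regions. Decoupling keeps these regions fixed, whereas our regions change during repair.

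**Semi-Infinite Programming.** The repair loop is an instance of the method of Blankenship and Falk (1976). Tightening the sampled constraints is a known way of reaching feasibility in finitely many steps (Mitsos, 2011). The general step bounds that we know of come from packing and are powers of $1/\varepsilon$, such as $O(\varepsilon^{-p})$ (Mutapcic and Boyd, 2009; Turan et al., 2023). Faster rates are known with more structure. Flinth et al. (2021) prove linear convergence of an exchange method for non-degenerate convex total variation problems. Seidel and Küfer (2022) modify the constraints to obtain local quadratic convergence under regularity assumptions. Theorem 4.2 assumes nothing about the number or degeneracy of the worst-case inputs.

**Smoothed Analysis and Convex Geometry.** We perturb the objective in the spirit of Spielman and Teng (2004). Our main proof borrows the self-concordance of log-Laplace transforms from Bubeck and Eldan (2015), and a change of variables along their gradient from Klartag (2006). Balancing primal against dual volumes is an idea from polytope approximation (Arya et al., 2020). Theorem 4.5 uses the known principle that generic linear perturbations produce quadratic growth (Drusvyatskiy and Lewis, 2011).

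**Symbolic Counterexamples.** Parameter-dependent sample points appear in generalised discretisation (Seidel and Küfer, 2022; Turan et al., 2023). Finite sets of symbolic instances yield decision procedures for linear arithmetic (Loos and Weispfenning, 1993; Reynolds et al., 2017). Theorem 4.6 adapts these ideas to ReLU networks, with one explicit inequality per counterexample.

## 3 Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the open ball of radius $r$ around $0\in\mathbb R^p$, and $[z]^+=\max(0,z)$.

### 3.1 Neural Network Repair

Let $\mathrm{net}_\theta$ be a network with $n$ inputs and repairable parameters $\theta\in\mathbb R^p$. A property consists of an input set $\mathcal X$ and a satisfaction function $f_{\rm Sat}$. Put

$$g(\theta,x)=f_{\rm Sat}(\mathrm{net}_\theta(x)),\qquad g^*(\theta)=\inf_{x\in\mathcal X}g(\theta,x).$$

We call $\theta$ *safe* if $g^*(\theta)\ge0$. A *counterexample* is an $x\in\mathcal X$ with $g(\theta,x)<0$. The *repair problem* is to minimise an objective $J$ over the safe parameters.

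**Definition 3.1 (Approximate Verifier).** Let $0<\alpha\le1$. An *$\alpha$-verifier* decides whether $\theta$ is safe. If it is not, the verifier returns an $x\in\mathcal X$ with $g(\theta,x)\le\alpha g^*(\theta)$.

Optimal verifiers have $\alpha=1$. A branch and bound verifier becomes an $\alpha$-verifier by stopping once its best counterexample has a value of at most $\alpha$ times its lower bound. An *early-exit* verifier may return any counterexample.

### 3.2 Counterexample-Guided Repair

> **Algorithm 1** (with satisfaction constant $\eta\ge0$). For $N=0,1,2,\dots$:
>
> 1. Let $\theta^{(N)}$ be a local minimiser of $J$ subject to $g(\theta,x^{(i)})\ge\eta$ for $i=1,\dots,N$.
> 2. If $\theta^{(N)}$ is safe, return it. Otherwise, obtain a counterexample $x^{(N+1)}$ from the verifier.

Each iteration is a *repair step*. An *execution* is any sequence of choices that the algorithm permits, presupposing that the minimisers exist. Boetius et al. analyse $\eta=0$ and use $\eta=10^{-4}$ in their neural network experiments.

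The returned network is always exactly safe. With global minimisers, it is also at least as good as every $\theta$ with $g^*(\theta)\ge\eta$. Often there is a unit vector $d$ with

$$g(\theta+td,x)=g(\theta,x)+t\qquad\text{for all }\theta,x,t. \tag{1}$$

For the robustness property $f_{\rm Sat}(y)=\min_{i\ne k}(y_k-y_i)$, the vector $d$ increases the bias of output $k$. Under (1), shifting a minimiser of the repair problem by $\eta d$ shows that the result is within $O(\eta)$ of optimal for locally Lipschitz $J$.

We ask how many repair steps are needed for the perturbed objective

$$J_c(\theta)=J(\theta)-c\cdot\theta .$$

For minimal modification, $J(\theta)=\frac12|\theta-\theta_0|^2$, the perturbation simply replaces the initial weights $\theta_0$ by $\theta_0+c$.

## 4 Termination Results

### 4.1 Smooth Networks

**Assumption 4.1.** There are $r,M,\gamma,v_0>0$ such that:

- **(A1)** For every $x\in\mathcal X$, the function $g(\theta,x)-\frac M2|\theta|^2$ is concave in $\theta$ on $B_{3r}$, and $g\ge-Mr^2/2$ there.
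- **(A2)** $J$ has a Lipschitz gradient on $B_{3r}$.
- **(A3)** For every $\theta\in B_r$ with $g^*(\theta)\ge-v_0$ there is a unit vector $d$ with the following property. Whenever $g(\theta,x)\le v_0$, the directional derivative of $g(\cdot,x)$ at $\theta$ along $d$ is at least $\gamma$.

For any $r$, (A1) holds with a large enough $M$ if $\mathcal X$ is bounded, $f_{\rm Sat}$ is concave and the activations are twice continuously differentiable. Indeed, $g(\cdot,x)$ is then an infimum of functions with uniformly bounded Hessians. This covers robustness and linear specifications for sigmoid, tanh, softplus and GELU networks. Condition (A1) also holds when only the last layer of a ReLU network is repaired.

Condition (A3) is a uniform Mangasarian–Fromovitz constraint qualification, and it follows from (1). Since the assumption imposes no structure on $\mathcal X$, several properties can be combined by taking a disjoint union.

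**Theorem 4.2 (Logarithmic Termination).** *Let Assumption 4.1 hold, let $0<\varepsilon\le Mr^2/2$, and draw $c$ uniformly from $B_\sigma$. Consider the executions of Algorithm 1 with objective $J_c$, an $\alpha$-verifier and iterates in $B_r$.*

1. *For $\eta=\varepsilon$, all these executions terminate within $T(c)+1$ repair steps, where $T$ is a measurable function with*
$$\mathbb E\,T(c)\le C\left\lceil\frac2\alpha\ln\frac{Mr^2}{\varepsilon}\right\rceil .$$
2. *For $\eta=0$, the same bound applies to the number of iterates with $g^*(\theta^{(N)})<-\varepsilon$. For almost every fixed $c$, this number is $O\big(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^2\big)$ as $\varepsilon\to0$.*

*The constant $C$ does not depend on $\varepsilon$. With $\Lambda=\max\{(\sup_{B_r}|\nabla J|+\sigma)/\gamma,\ \mathrm{Lip}(\nabla J)/M\}$, one can take*

$$C=\max\left\{\frac{(8p+40)^3\Lambda Mr}{\alpha\sigma},\ 1+\frac{88Mr^2}{\alpha v_0}\right\}^p .$$

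The perturbation is drawn only once, and the local minimisers and counterexamples may be chosen by an adversary who knows it. The iterates are automatically bounded if $J$ grows superlinearly, as with weight decay, and no iterate is worse than one fixed network with $g^*\ge\eta$.

*Proof Idea.* We group the iterates by the size $v$ of their violation. Smoothing the violation at scale $v$ gives a Hessian at each point. Iterates in one group own disjoint ellipsoids of this Hessian. Each ellipsoid can be visited only if $c$ lies in a corresponding dual ellipsoid. The expected size of the group is therefore bounded by an integral of the Hessian determinant. That integral is the volume of a gradient image, which is bounded independently of $v$. Appendix A.1 gives the proof.

### 4.2 Lower Bounds

The next result shows that the logarithm is necessary, and that ReLU networks can be much slower. It holds for every way of choosing counterexamples.

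**Proposition 4.3 (Lower Bounds).** *Let $\theta=(u,b)\in\mathbb R^n\times\mathbb R$, $\mathcal X=[-20,20]^n$, and*

$$g(\theta,x)=b+\sum_{k=1}^n|x_k-u_k|^q,\qquad J(\theta)=\tfrac12|u|^2+\tfrac12(b+16)^2 .$$

*Let $c\in B_1$ and $\eta=\varepsilon\in(0,1]$. With objective $J_c$, global minimisers and any verifier, Algorithm 1 needs*

1. *at least $\frac14\log_2\frac1\varepsilon-1$ repair steps if $q=2$ and $n=1$;*
2. *at least $(4\varepsilon)^{-(p-1)/2}$ repair steps if $q=1$, where $p=n+1$.*

The first instance satisfies Assumption 4.1. The second is a network with one hidden layer of $2n$ ReLUs whose biases are tied in pairs. Appendix A.2 gives the proof.

**Remark 4.4 (The Perturbation Is Necessary).** Take $g=1-\theta\cdot x$ on the closed unit ball, with $J=0$, $c=0$ and $\eta=\varepsilon$. Assumption 4.1 holds with $v_0=\frac12$ and $d=-\theta/|\theta|$. There are $\Omega(\varepsilon^{-(p-1)/2})$ unit vectors $x_i$ at mutual distance at least $2\sqrt\varepsilon$. For $i\ne j$, they satisfy $1-(1+\varepsilon)x_i\cdot x_j\ge\varepsilon$. Hence the points $(1+\varepsilon)x_i$ are successive iterates of an execution with an optimal verifier.

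### 4.3 ReLU Networks with Fixed Counterexamples

The exponent in the second part of Proposition 4.3 is the worst possible.

**Theorem 4.5 (Termination for Lipschitz Constraints).** *Let $p\ge2$. Suppose that $g$ is locally Lipschitz in $\theta$ uniformly in $x$, that $g^*$ is finite, and that (1) holds. Let $J$ be locally Lipschitz with $J(\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$. For almost every $c$, Algorithm 1 with objective $J_c$, global minimisers, an $\alpha$-verifier and $\eta=\varepsilon\in(0,1]$ terminates within $O(\varepsilon^{-(p-1)/2})$ repair steps. The implied constant may depend on $c$.*

The first two hypotheses on $g$ hold for all ReLU networks with bounded input sets and Lipschitz satisfaction functions.

*Proof Idea.* Generic quadratic growth confines the iterates with violation $v$ to a ball of radius $O(\sqrt v)$. By (1), they also lie in a layer of thickness $O(v)$. Appendix A.3 counts how many fit.

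### 4.4 ReLU Networks with Moving Counterexamples

In the ReLU instance of Proposition 4.3, the worst input is $x=u$, so the network escapes a stored counterexample by changing $u$. We prevent this by storing the equations that define the counterexample.

A ReLU network, together with a satisfaction function built from affine maps, minima and maxima, can be written as $g(\theta,x)=z_{H+1}(\theta,(x,1))$, where

$$z_k(\theta,(x,t))=w_k(\theta)\cdot x+b_k(\theta)\,t+\sum_{j<k}a_{kj}(\theta)\,[z_j(\theta,(x,t))]^+,\qquad k=1,\dots,H+1. \tag{2}$$

Here $H$ is the number of ReLUs, and the coefficients may be arbitrary functions of $\theta$. Let $\mathcal X=\{x:Wx\le h\}$ be a non-empty polyhedron with $\ell$ inequalities. If it contains a line, we include $n$ unused units $[x_k]^+$ among the $H$ ReLUs. Let $\Pi$ be the Euclidean projection onto the cone

$$\mathcal K=\{(x,t):Wx\le th,\ t\ge0\}.$$

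For a pattern $\pi\in\{0,1\}^H$, replacing each $[z_j]^+$ by $\pi_jz_j$ in (2) gives forms $z^\pi_k(\theta,\xi)$ that are linear in $\xi=(x,t)$. The cone

$$\mathcal K_\pi(\theta)=\{\xi\in\mathcal K:(2\pi_k-1)\,z_k^\pi(\theta,\xi)\ge0\text{ for }k\le H\}$$

is described by a matrix with $H+\ell+1$ rows.

A *label* $\tau=(\pi,I,\pm)$ consists of a pattern, a set $I$ of $n$ row indices and a sign. Let $\kappa_{\pi,I}(\theta)\in\mathbb R^{n+1}$ be the vector of signed maximal minors of these rows. It spans their kernel when they are independent. The *moving counterexample* with label $\tau$ is

$$\xi_\tau(\theta)=\Pi\big(\pm\kappa_{\pi,I}(\theta)\big).$$

> **Algorithm 2.** For $N=0,1,2,\dots$:
>
> 1. Let $\theta^{(N)}$ be a local minimiser of $J$ subject to $z_{H+1}(\theta,\xi_{\tau_i}(\theta))\ge0$ for $i=1,\dots,N$.
> 2. If $\theta^{(N)}$ is safe, return it. Otherwise, obtain any counterexample and let $\pi$ be its activation pattern.
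> 3. By linear programming, find an extreme ray of $\mathcal K_\pi(\theta^{(N)})$ on which $z^\pi_{H+1}$ is negative.
> 4. Store $\tau_{N+1}=(\pi,I,\pm)$, where $I$ indexes $n$ independent rows vanishing on the ray and $\pm\kappa_{\pi,I}(\theta^{(N)})$ generates the ray.

Evaluating a stored constraint takes polynomially many operations for the minors, one projection and one forward pass. The constraint is continuous in $\theta$ whenever the coefficients in (2) are.

**Theorem 4.6 (Exact Termination for ReLU Networks).** *For every constraint of the form (2), every non-empty polyhedron $\mathcal X$, every objective and every verifier, Algorithm 2 performs at most*

$$1+2^{H+1}\binom{H+\ell+1}{n}$$

*repair steps. Its result is a local minimiser of the repair problem, and a global minimiser if Step 1 computes global minimisers. If the constraints in Step 1 become infeasible, no safe parameters exist.*

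*Proof Idea.* Every safe network satisfies every moving constraint, and no label is stored twice. Appendix A.4 gives the details.

For $H=0$ and bounded $\mathcal X$, the extreme rays are generated by the vertices of $\mathcal X$ and do not move. Algorithm 2 is then Algorithm 1 with $\eta=0$ and vertex counterexamples, as in Theorem 4.3 of Boetius et al. Theorem 4.6 also covers unbounded input sets and early-exit verifiers. These are the two settings in which their Propositions 4.2 and 4.5 show that Algorithm 1 can fail.

**Table 1: Overview of the guarantees.** Each $\Theta$ denotes an upper bound under the theorem's hypotheses that some instance attains.

| Model | Algorithm | Objective | Repair steps | Source |
|---|---|---|---|---|
| Linear in the input | 1, $\eta=0$ | any | finite, exact optimum | Boetius et al. |
| Smooth network | 1, $\eta=\varepsilon$ | perturbed | $\Theta(\log(1/\varepsilon))$ expected | Theorem 4.2 |
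| ReLU network | 1, $\eta=\varepsilon$ | perturbed | $\Theta(\varepsilon^{-(p-1)/2})$ | Theorem 4.5 |
| ReLU network | 2 | any | finite, exact optimum | Theorem 4.6 |

## 5 Conclusion

Termination guarantees for counterexample-guided repair extend to deep networks. For smooth networks and perturbed objectives, each further digit of accuracy adds only a constant to the bound on the expected number of steps. For ReLU networks, fixed counterexamples can require a power of $1/\varepsilon$ steps, while moving counterexamples give exact termination.

**Future Work.** Our bounds count repair steps and do not bound the cost of retraining or verification. The constant in Theorem 4.2 grows at least exponentially with $p$, so the theorem does not predict step counts for large networks. It would be useful to replace $p$ by a smaller effective dimension. We also have not tested Algorithm 2 empirically, and its constraints may be harder to optimise than fixed ones.

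## A Proofs

### A.1 Theorem 4.2

Fix $\eta\in\{0,\varepsilon\}$. On $B_{3r}$, define

$$f_x(\theta)=\eta-g(\theta,x),\qquad \nu(\theta)=\Big[\sup_{x\in\mathcal X}f_x(\theta)\Big]^+,\qquad \psi(\theta)=\nu(\theta)+M|\theta|^2 .$$

By (A1), both $f_x+\frac M2|\cdot|^2$ and $\nu+\frac M2|\cdot|^2$ are convex, so $\psi$ is $M$-strongly convex. Moreover, $0\le\nu\le Mr^2$ and $0\le\psi\le10Mr^2$. For an unsafe $\theta$, the verifier returns an $x$ with $f_x(\theta)\ge\alpha\nu(\theta)$.

Both parts of the theorem ask us to count the iterates with $\nu>\varepsilon$, all of which are unsafe. Fix $v\in(\eta,Mr^2]$. We say that an unsafe iterate $\theta$ has *level $v$* if

$$(1-\alpha/2)\,v<\nu(\theta)\le v .$$

#### A.1.1 A Local Norm

Let $\psi^*(s)=\sup_{y\in B_{3r}}(s\cdot y-\psi(y))$. For $\theta\in B_{3r}$, put

$$U_\theta(s)=\frac{\psi(\theta)+\psi^*(s)-s\cdot\theta}{v},\qquad D(\theta)=\{s:U_\theta(s)\le1\}.$$

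The function $U_\theta$ is finite, convex and non-negative, and

$$U_\theta(s)\le t\iff\psi(y)\ge\psi(\theta)+s\cdot(y-\theta)-tv\quad\text{for all }y\in B_{3r}. \tag{3}$$

In particular, $U_\theta$ vanishes at the subgradients of $\psi$ at $\theta$. We will use the following consequence of (3).

> **(S)** If $\chi\le\psi$ is convex and $\chi(\theta)\ge\psi(\theta)-v$, then every subgradient of $\chi$ at $\theta$ lies in $D(\theta)$.

Since $\psi^*(s)\ge3r|s|-10Mr^2$, the function

$$\Psi(\theta)=\ln\int_{\mathbb R^p}e^{(s\cdot\theta-\psi^*(s))/v}\,ds$$

is finite and smooth on $B_{3r}$. Let $\mu_\theta$ be the log-concave probability measure with density proportional to $e^{-U_\theta}$. Denote its mean by $m(\theta)$ and its positive definite covariance matrix by $\Sigma(\theta)$. Then $\nabla\Psi=m/v$ and $\nabla^2\Psi=\Sigma/v^2$. Define

$$\|u\|_\theta=\big(u^{\mathsf T}\Sigma(\theta)u\big)^{1/2}/v,\qquad A=2(p+2),$$

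and let $\omega$ be the volume of $B_1$.

**Lemma A.1.** *Let $\theta,y\in B_{3r}$ and $u\in\mathbb R^p$.*

- **(a)** *If $s\in D(\theta)$, then $|u\cdot(s-m(\theta))|\le Av\|u\|_\theta$.*
- **(b)** *$|u|\le A\sqrt{v/(2M)}\,\|u\|_\theta$.*
- **(c)** *If $\delta=\|y-\theta\|_\theta\le\frac14$, then*
$$\tfrac34\|u\|_\theta\le\|u\|_y\le\tfrac43\|u\|_\theta,\qquad |u\cdot(m(y)-m(\theta))|\le2\delta v\|u\|_\theta .$$
- **(d)** *If $\theta\in B_{2r}$ and $s\in D(\theta)$, then $|s|\le11Mr$. Furthermore,*
$$\int_{B_{2r}}\det\big(\Sigma(y)/v\big)\,dy\le\omega\,\big((p+10)Mr\big)^p .$$

*Proof.* (a) Let $\lambda=1/(p+2)$ and $S(z)=(1-\lambda)z+\lambda s$. Convexity and $U_\theta\ge0$ give $U_\theta(S(z))\le U_\theta(z)+\lambda$. For any measurable $\phi\ge0$, a change of variables yields

$$\int\phi\,d\mu_\theta\ge(1-\lambda)^pe^{-\lambda}\int\phi\circ S\,d\mu_\theta\ge e^{-1}\int\phi\circ S\,d\mu_\theta ,$$

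because $(1-\lambda)^pe^{-\lambda}\ge(1-\lambda)^{p+1}\ge e^{-1}$. Take $\phi(z)=(u\cdot(z-m(\theta)))^2$. The left side is $v^2\|u\|_\theta^2$. By Jensen's inequality, the last integral is at least $\lambda^2(u\cdot(s-m(\theta)))^2$. As $\sqrt e<2$, the claim follows.

(b) Let $s$ be a subgradient of $\psi$ at $\theta$, and let $|w|=\sqrt{2Mv}$. We have $|w\cdot(y-\theta)|\le\frac M2|y-\theta|^2+v$ for all $y$. Strong convexity and (3) therefore give $s\pm w\in D(\theta)$. Choose $w$ parallel to $u$ and apply (a) to both points. This gives $\sqrt{2Mv}\,|u|\le Av\|u\|_\theta$.

(c) Every centred real log-concave random variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck and Eldan, 2015). Linear images of log-concave measures are log-concave. Applying the inequality to $Y=u\cdot(z-m(\theta))/v$ with $z\sim\mu_\theta$ gives

$$|\nabla^3\Psi(\theta)[u,u,u]|\le2\|u\|_\theta^3 .$$

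Thus $\Psi$ is self-concordant. For such a function and two points $\theta,y$ of its domain with $\delta=\|y-\theta\|_\theta<1$, one has

$$(1-\delta)\|u\|_\theta\le\|u\|_y\le\|u\|_\theta/(1-\delta)$$

(Nesterov and Nemirovskii, 1994, Theorem 2.1.1). This proves the first claim. Using it along the segment from $\theta$ to $y$, together with the Cauchy–Schwarz inequality, we obtain

$$|u\cdot(m(y)-m(\theta))|=v\left|\int_0^1u^{\mathsf T}\nabla^2\Psi(\theta+t(y-\theta))(y-\theta)\,dt\right|\le\tfrac{16}9\delta v\|u\|_\theta .$$

(d) Suppose that $\theta\in B_{2r}$, $s\ne0$ and $U_\theta(s)\le t$. Taking $y=\theta+rs/|s|$ in (3) gives

$$|s|\le(10+t)Mr. \tag{4}$$

The case $t=1$ is the first claim.

Now define $S$ as in (a), but with an arbitrary $\lambda\in(0,1)$ and a point $s$ with $U_\theta(s)=0$. Then $U_\theta\circ S\le(1-\lambda)U_\theta$. The same change of variables and Jensen's inequality give

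$$1\ge(1-\lambda)^p\int e^{\lambda U_\theta}\,d\mu_\theta\ge(1-\lambda)^pe^{\lambda U_\theta(m(\theta))}.$$

Taking logarithms, dividing by $\lambda$ and letting $\lambda\to0$ shows that $U_\theta(m(\theta))\le p$. By (4), we have $|m|\le(p+10)Mr$ on $B_{2r}$.

The map $m$ is injective, as it is the gradient of the strictly convex function $v\Psi$. Its Jacobian matrix is $\Sigma/v$. Hence the integral in (d) is the volume of $m(B_{2r})$, which proves the bound. ∎

#### A.1.2 Counting the Iterates of One Level

For $\theta\in B_r$, let

$$E(\theta)=\{y:\|y-\theta\|_\theta\le\beta\},\qquad\beta=\frac{\alpha}{32A}.$$

By Lemma A.1(b) and $v\le Mr^2$, this ellipsoid lies in $B_{2r}$.

**Lemma A.2 (Separation).** *Let $\theta$ and $\theta'$ be two iterates of level $v$ in one execution. Then $E(\theta)\cap E(\theta')=\emptyset$ and $|\theta'-\theta|\ge\alpha v/(44Mr)$.*

*Proof.* Suppose $\theta$ comes first and let $x$ be its counterexample, so that $f_x(\theta')\le0$. Put $u=\theta'-\theta$. Let $s$ be a subgradient of $f_x+M|\cdot|^2$ at $\theta$, and let $s'$ be a subgradient of $\psi$ at $\theta'$. By (S), $s\in D(\theta)$ and $s'\in D(\theta')$. The subgradient inequalities give

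$$s\cdot u\le M|\theta'|^2-M|\theta|^2-f_x(\theta),\qquad s'\cdot u\ge M|\theta'|^2-M|\theta|^2+\nu(\theta')-\nu(\theta).$$

Subtracting them yields

$$(s'-s)\cdot u\ge\nu(\theta')-(1-\alpha)\nu(\theta)>\alpha v/2. \tag{5}$$

Since $|s'-s|\le22Mr$ by Lemma A.1(d), the Euclidean bound follows.

Suppose now that $y\in E(\theta)\cap E(\theta')$. Two applications of Lemma A.1(c) give $\|\theta'-y\|_\theta\le\frac{16}9\beta$. Hence $\delta=\|u\|_\theta\le3\beta\le\frac14$. Write

$$s'-s=(s'-m(\theta'))+(m(\theta')-m(\theta))+(m(\theta)-s).$$

By Lemma A.1(a) and (c),

$$(s'-s)\cdot u\le\big(\tfrac43A+2\delta+A\big)\delta v\le3A\delta v\le\tfrac9{32}\alpha v .$$

This contradicts (5). ∎

The next lemma uses that the iterates are local minimisers. Define

$$G(y)=m(y)-2My+\nabla J(y)/\Lambda,\qquad Z(y)=\Lambda\big(G(y)+2A\,\Sigma(y)^{1/2}\,\overline{B_1}\big).$$

The ellipsoid $Z(y)$ depends neither on $c$ nor on the execution.

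**Lemma A.3 (Stationarity).** *Let $v\le v_0$, and let $\theta$ be an iterate of level $v$ for the objective $J_c$. Then $c\in Z(y)$ for every $y\in E(\theta)$.*

*Proof.* Let $\theta=\theta^{(N)}$ and $F=\max(0,f_{x^{(1)}},\dots,f_{x^{(N)}})$. Then $F\le\nu$ and $F(\theta)=0$. Fix a direction $u$ and let $a=F'(\theta;u)\ge0$ be the directional derivative.

Since $g^*(\theta)\ge-v_0$, (A3) provides a unit vector $d$. Every active constraint has $g(\theta,x^{(i)})=\eta\le v_0$, and hence $f'_{x^{(i)}}(\theta;d)\le-\gamma$. By (A1), these directional derivatives are sublinear in the direction. For $t>a/\gamma$, all active constraints therefore satisfy

$$f'_{x^{(i)}}(\theta;u+td)\le a-t\gamma<0 .$$

The inactive constraints are continuous, so $u+td$ is a feasible direction. Local minimality gives $(\nabla J(\theta)-c)\cdot(u+td)\ge0$. Letting $t\downarrow a/\gamma$, we obtain

$$(c-\nabla J(\theta))\cdot u\le\Lambda F'(\theta;u)\qquad\text{for all }u.$$

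Thus $s=(c-\nabla J(\theta))/\Lambda+2M\theta$ is a subgradient of the convex function $F+M|\cdot|^2$ at $\theta$. By (S), $s\in D(\theta)$.

For $y\in E(\theta)$, we have

$$\frac c\Lambda-G(y)=\big(s-m(\theta)\big)+\big(m(\theta)-m(y)\big)+\frac{\nabla J(\theta)-\nabla J(y)}{\Lambda}-2M(\theta-y).$$

The last two terms together have norm at most $3M|\theta-y|$. By Lemma A.1(b), $3M|\theta-y||u|\le\frac32A^2\beta v\|u\|_\theta$. With parts (a) and (c) of that lemma, this gives

$$u\cdot\Big(\frac c\Lambda-G(y)\Big)\le\big(A+2\beta+\tfrac32A^2\beta\big)v\|u\|_\theta\le\tfrac32Av\|u\|_\theta\le2Av\|u\|_y$$

for every $u$. The right side is the support function of $2A\,\Sigma(y)^{1/2}\overline{B_1}$, so $c\in Z(y)$. ∎

#### A.1.3 Completing the Proof

*Proof of Theorem 4.2.* We construct a measurable function $Q_v(c)$ with $\mathbb EQ_v\le C$ that bounds the number of iterates of level $v$ in every execution.

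If $v>v_0$, the Euclidean separation in Lemma A.2 and a volume comparison allow the constant $Q_v=(1+88Mr^2/(\alpha v_0))^p$.

Let $v\le v_0$. The volume of $E(\theta)$ is $\omega(\beta v)^p/\sqrt{\det\Sigma(\theta)}$. For $y\in E(\theta)$, Lemma A.1(c) gives $\sqrt{\det\Sigma(y)}\ge2^{-p}\sqrt{\det\Sigma(\theta)}$. Therefore

$$1\le\frac1\omega\Big(\frac2{\beta v}\Big)^p\int_{E(\theta)}\sqrt{\det\Sigma(y)}\,dy .$$

Sum this inequality over the iterates of level $v$. By Lemmas A.2 and A.3, their number is at most

$$Q_v(c)=\frac1\omega\Big(\frac2{\beta v}\Big)^p\int_{B_{2r}}\mathbf 1[c\in Z(y)]\,\sqrt{\det\Sigma(y)}\,dy .$$

The probability that $c\in Z(y)$ is at most $(2A\Lambda/\sigma)^p\sqrt{\det\Sigma(y)}$. Tonelli's theorem and Lemma A.1(d) now give

$$\mathbb EQ_v\le\frac1\omega\Big(\frac{4A\Lambda}{\beta\sigma}\Big)^p\int_{B_{2r}}\det\big(\Sigma(y)/v\big)\,dy\le\Big(\frac{512(p+2)^2(p+10)\Lambda Mr}{\alpha\sigma}\Big)^p\le C,$$

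where the last step uses $(p+2)^2(p+10)\le(p+5)^3$.

Finally, let $v(k)=Mr^2(1-\alpha/2)^k$ for $k\ge0$. Every iterate with $\nu>\varepsilon$ has level $v(k)$ for some $k$ with $v(k)>\varepsilon$. Such a $k$ is smaller than $K=\lceil\frac2\alpha\ln\frac{Mr^2}\varepsilon\rceil$. Hence

$$T=\sum_{k:\,v(k)>\varepsilon}Q_{v(k)}$$

bounds the number of these iterates, and $\mathbb ET\le CK$. For $\eta=\varepsilon$, they are exactly the unsafe iterates, which proves Part 1. For $\eta=0$, they are exactly the iterates with $g^*<-\varepsilon$.

When $\eta=0$, the functions $Q_{v(k)}$ do not depend on $\varepsilon$. The series

$$\sum_{k\ge0}\frac{Q_{v(k)}}{(k+2)\ln^2(k+2)}$$

has finite expectation, so it converges for almost every $c$. For each such $c$, we get $T(c)=O(K\ln^2K)$. This completes Part 2. ∎

### A.2 Proposition 4.3

*Proof.* Up to an additive constant, $J_c=\frac12|u-u_0|^2+\frac12(b+a)^2$ with $|u_0|<1$ and $15<a<17$. Every safe parameter has $J_c\ge a^2/2$. Indeed, if $u\in\mathcal X$ then $b\ge0$, and otherwise $|u-u_0|\ge19$.

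For $t\in\mathbb R^n$ with $0<|t|\le1$, the parameter $(u_0+t,-|t|^2/16)$ satisfies

$$2J_c=a^2+|t|^2\big(1-a/8+|t|^2/256\big)<a^2 .$$

The final iterate of a terminating execution is safe and globally minimises $J_c$ under the stored constraints. So each of these parameters violates a stored constraint. In other words, for each such $t$ some stored counterexample $x$ has

$$\sum_k|(x-u_0-t)_k|^q<\varepsilon+|t|^2/16. \tag{6}$$

Let $q=2$ and $n=1$, and take $t=4^{-j}\ge4\sqrt\varepsilon$ with an integer $j\ge0$. Then (6) implies $x-u_0\in(t/2,3t/2)$. These intervals are disjoint, and there are at least $\frac14\log_2\frac1\varepsilon-1$ of them.

Let $q=1$. By (6), the Euclidean balls of radius $2\varepsilon$ around the points $x-u_0$ cover $\{t:0<|t|\le\sqrt\varepsilon\}$. Comparing volumes shows that there are at least $(4\varepsilon)^{-n/2}$ such balls. ∎

### A.3 Theorem 4.5

*Proof.* The safe set is closed, and it is non-empty by (1). Since $J$ grows superlinearly,

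$$\Phi(c)=\max_{\theta\text{ safe}}\big(c\cdot\theta-J(\theta)\big)$$

is a finite convex function. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every $c$. Fix such a $c$, and let $\theta^\dagger$ minimise $J_c$ over the safe set. Then $\theta^\dagger=\nabla\Phi(c)$, and for $w$ in any fixed bounded set,

$$\Phi(c+w)\le\Phi(c)+w\cdot\theta^\dagger+O(|w|^2).$$

A safe $\theta$ with $J_c(\theta)\le J_c(\theta^\dagger)+\delta$ therefore satisfies $w\cdot(\theta-\theta^\dagger)\le\delta+O(|w|^2)$. Choosing $w$ of length $\sqrt\delta$ in the direction $\theta-\theta^\dagger$ gives, for bounded $\delta>0$,

$$|\theta-\theta^\dagger|=O(\sqrt\delta). \tag{7}$$

The point $\theta^\dagger+\varepsilon d$ satisfies all stored constraints. Hence all iterates have $J_c\le J_c(\theta^\dagger)+O(\varepsilon)$, and they lie in a bounded set that does not depend on $\varepsilon$. On this set, $\nu=\varepsilon-g^*$ is bounded. Let $L\ge1$ be a Lipschitz constant of $g$ on a sufficiently large ball around it.

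Consider the iterates with $v/2<\nu\le v$, where $v=2^k\varepsilon$ and $k\ge1$. Every unsafe iterate belongs to one of these groups. For such an iterate $\theta$, the point $\theta+vd$ is safe and within $O(v)$ of optimal. By (7), $|\theta-\theta^\dagger|=O(\sqrt v)$.

The counterexample $x$ of $\theta$ satisfies $g(\theta,x)\le\varepsilon-\alpha v/2$, while all later iterates satisfy $g(\cdot,x)\ge\varepsilon$. So the open balls of radius $\alpha v/(4L)$ around the iterates of the group are disjoint. They lie in

$$\{y:|y-\theta^\dagger|\le O(\sqrt v),\ |g^*(y)|\le2v\}.$$

By (1), each line parallel to $d$ meets this set in length at most $4v$. Its volume is thus $O(v^{(p+1)/2})$, and the group has $O(v^{-(p-1)/2})$ members. Summing the geometric series over $k$ proves the theorem. ∎

### A.4 Theorem 4.6

*Proof.* We first show that a safe $\theta$ satisfies every moving constraint. The function $z_{H+1}(\theta,\cdot)$ is continuous and positively homogeneous. At $(x,t)\in\mathcal K$ with $t>0$, its value is $t\,g(\theta,x/t)\ge0$. Every $(x,0)\in\mathcal K$ is the limit of the points $(x,0)+t(x_0,1)\in\mathcal K$ as $t\downarrow0$, where $x_0\in\mathcal X$. So the function is non-negative on all of $\mathcal K$, which contains $\xi_\tau(\theta)$ for every label $\tau$.

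Step 1 therefore solves a relaxation of the repair problem. If the relaxation is infeasible, so is the repair problem. If a local or global minimiser of the relaxation is safe, it is a minimiser of the same kind for the repair problem.

Next, let $\theta=\theta^{(N)}$ have a counterexample $x$ with activation pattern $\pi$. Induction on $k$ shows that $(x,1)\in\mathcal K_\pi(\theta)$ and that $z_k=z_k^\pi$ throughout this cone.

The cone is pointed. To see this, suppose that it contains both $(x',t)$ and $-(x',t)$. Then $t=0$ and $Wx'=0$. If $\mathcal X$ contains no line, this forces $x'=0$. Otherwise, the rows of the unused units do so.

Hence $(x,1)$ is a sum of points on extreme rays, and the linear form $z^\pi_{H+1}$ is negative on one of them. An extreme ray of a pointed polyhedral cone in $\mathbb R^{n+1}$ spans the kernel of $n$ independent rows. Steps 3 and 4 can thus be carried out.

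For the resulting label, $\pm\kappa_{\pi,I}(\theta)$ generates the ray and is fixed by $\Pi$. It follows that

$$z_{H+1}\big(\theta,\xi_{\tau_{N+1}}(\theta)\big)<0 .$$

Since $\theta$ satisfies the constraints of $\tau_1,\dots,\tau_N$, the label $\tau_{N+1}$ is new. There are $2^{H+1}\binom{H+\ell+1}{n}$ labels, and every repair step except the last stores one of them. ∎
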